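\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round,authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mom}{\mathfrak{m}}
\newcommand{\PS}{\texttt{PredSub}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}

\newtheorem{result}{Result}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{When Does a Subsample Beat the Full Network?\\
Predictive Subsampling with Surplus Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive subsampling (\PS) embeds a random subgraph on $m$ of the $n$ vertices of a network and predicts the positions of the others. It is meant to trade accuracy for speed, yet in reported simulations it is sometimes more accurate than the adjacency spectral embedding (ASE) of the whole network in the same dimension. We explain why. We work with edge probability matrices of fixed rank, with incoherent eigenvectors and entries of a common order $\rho$, and we assume $m\rho\gg\log m$. For well-conditioned models without rare vertex types, one surplus embedding dimension is enough: there is always a range of fractions $m/n$ in which \PS{} has asymptotically smaller latent position error than ASE. The cause is a sharp inequality that confines a variance ratio of the extreme noise eigenvectors to $[1/4,1/2)$. For the same models, the inequality gives a tuning-free rule for discarding surplus dimensions. We also find the exact first-order error for the probability matrix in two settings. The first allows heterogeneous degrees, under a delocalization condition, when each eigenvalue is either strong or undetectable. The second allows eigenvalues of any size when the degree variances are asymptotically equal. In both settings nothing is gained for $m\le n/9$, and the gain is at most a quarter of the squared error, a bound that is approached at $m=n/3$. The formulas closely match the reported simulations.
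\end{abstract}

{\small\textbf{Keywords:} Adjacency spectral embedding; Generalized random dot product graph; Nystr\"om extension; Overspecified dimension; Variance profile.}

\section{Introduction}

Adjacency spectral embedding (ASE) is a standard estimator for low-rank network models \citep{sussman,rubin}. To make it affordable on large graphs, \citet{kumar} proposed \emph{predictive subsampling} (\PS). The method computes the ASE of the subgraph on $m$ random vertices and places each of the other $n-m$ vertices by least squares, using only its edges to the subsample. Their error bounds assume that the embedding dimension $d$ equals the rank, and they improve as $m$ grows. They therefore describe a trade-off between time and accuracy.

Their simulations contain something that such a trade-off cannot explain. With $n=60000$, $d=20$ and about a third of the vertices, \PS{} is fourteen times faster than ASE, and its error is $0.90$ times that of ASE. The ratio $0.90$ appears for all six combinations of network size and sparsity in their Tables~1--3. This raises the question studied here: \emph{when does discarding part of a network improve its spectral embedding, and by how much?}

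The answer depends on the dimensions that carry no detectable signal, which we call \emph{surplus} dimensions. In such a dimension, ASE fits an extreme eigenvector of the noise. \PS{} also fits noise, but only inside the subsample. The cross-edges are independent of the fitted eigenvector, so the predicted coordinates come out smaller than the fitted ones. This shrinkage competes with the larger noise level of a smaller graph. With heterogeneous degrees, the outcome depends on which vertices carry the extreme noise eigenvectors.

We make four contributions. All concern incoherent models of fixed rank, with edge probabilities of a common order $\rho$ and $m\rho\gg\log m$.
\begin{enumerate}
\item We identify the constant $\kappa$ that measures the shrinkage, and prove the sharp bounds $1/4\le\kappa<1/2$ (Proposition~\ref{prop}). The value $1/2$ is exactly the point at which subsampling would stop helping. In every well-conditioned model without rare vertex types, and for every fixed $d$ above the rank, suitable subsamples therefore have smaller latent position error than the full network (Theorem~\ref{thm:univ}).
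\item For the same models, with $m/n$ bounded away from one, the threshold $1/2$ separates true from surplus columns of the \PS{} output. No smaller constant does so for all of them (Theorem~\ref{thm:prune}).
\item We find the exact first-order error of \PS{} with heterogeneous degrees, under a delocalization condition, when each eigenvalue is either strong or undetectable (Theorem~\ref{thm:exact}). This gives the best subsample size and the break-even size (Corollary~\ref{cor}).
\item When the degree variances are asymptotically equal, we find the error for the probability matrix in closed form at all signal strengths (Theorem~\ref{thm:regular}).
\end{enumerate}

Among related work, \citet{tang} connect out-of-sample embedding with the Nystr\"om method, and \citet{levin} prove limit theorems for it at the correct dimension. \citet{taing} bound the two-to-infinity error of an overspecified ASE when the noise entries have equal variances, and state a conjecture for binary networks. We obtain exact constants for sparse binary networks, but in Frobenius norm, so we do not settle that conjecture. \citet{liu} treat heterogeneous noise for eigenvectors well above the noise level, whereas our question concerns eigenvectors at that level.

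The closest precedent for the phenomenon is due to \citet{arcolano}. They show that a Nystr\"om approximation of a Gaussian sample covariance matrix acts as a shrinkage estimator and can beat the untruncated sample covariance. In our comparison both estimators have the same fixed rank. Shrinkage of predicted principal component scores is known in spiked covariance models \citep{lee,dobriban}, and held-out edges have been used to choose the dimension of a graph \citep{chen}. At $m=n$, the formula in Theorem~\ref{thm:regular} reduces to the loss of a truncated decomposition that is familiar from white noise \citep{gavish}. Our main external tool is the sharp matrix concentration theory of \citet{bbvh} and \citet{bvh}.

Section~\ref{sec:method} sets up the estimator and the losses, and Section~\ref{sec:theory} states the results. Section~\ref{sec:num} compares them with the simulations of \citet{kumar}. Section~\ref{sec:disc} discusses what remains open. The Appendix contains the proofs.

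\section{Methodology}\label{sec:method}

\subsection{Notations}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2\to\infty}$ for the spectral norm, the Frobenius norm and the largest row norm. The $j$th largest eigenvalue of a symmetric matrix is $\lambda_j(\cdot)$. Products, powers and inequalities of vectors are entrywise, and $\one$ is the vector of ones. A subscript $S$ restricts a vector, the rows of a tall matrix, or both indices of an $n\times n$ matrix to $S$. The matrix $A_{\cdot S}$ consists of the columns of $A$ indexed by $S$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

\subsection{Statistical framework}

Let $A$ be a symmetric adjacency matrix with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$. As in the generalized random dot product graph, $P$ has fixed rank $r$:
\[
P=\sum_{a=1}^r\nu_aU_aU_a^\top,\qquad |\nu_1|\ge\dots\ge|\nu_r|>0,
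\]
where $U=[U_1|\cdots|U_r]$ has orthonormal columns. We set $\nu_a=0$ for $a>r$. For a sparsity parameter $\rho=\rho_n\le1$, define
\[
V_{ij}=\frac{P_{ij}(1-P_{ij})}{n\rho},\qquad \delta=V\one,\qquad D=\diag(\delta).
\]
Apart from the diagonal term, $n\rho\delta_i$ is the variance of the degree of vertex $i$. We call the model \emph{regular} if $\delta_{\max}/\delta_{\min}\to1$.

The edge of the normalized noise spectrum is described by the variational formula \citep{lehner,bbvh}
\begin{equation}\label{eq:Lambda}
\Lambda=\max\Bigl\{2\sum_{i}\sqrt{w_i(Vw)_i}\;:\;w\ge0,\ \sum_iw_i=1\Bigr\}.
\end{equation}
From now on $w$ denotes the maximizer, which is unique and positive by Lemma~\ref{lem:edge}. Put
\[
\gamma_i=\sqrt{\frac{w_i}{(Vw)_i}},\qquad \Gamma=\diag(\gamma),\qquad
\kappa=\frac{w^\top\delta}{\Lambda^2},\qquad
\bar\kappa=\frac14\Bigl(1+\sqrt{1-\delta_{\min}/\delta_{\max}}\Bigr).
\]

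\subsection{Estimation with surplus dimensions}

Fix $d\ge r$. Let $S$ be a uniformly random set of $m$ vertices, independent of $A$, and let $\alpha=m/n\in(0,1]$. Let $\hat\mu_1,\dots,\hat\mu_d$ be the leading eigenvalues of $A_S$ in decreasing order of modulus, with orthonormal eigenvectors $u_1,\dots,u_d$. Algorithm~1 of \citet{kumar} returns the $n\times d$ matrix $\hat X$ and the matrix $\hat P$ given by
\begin{equation}\label{eq:est}
\hat X_{\cdot j}=\frac{\sgn(\hat\mu_j)}{|\hat\mu_j|^{1/2}}A_{\cdot S}u_j,\qquad
\hat P=\sum_{j=1}^d\frac{(A_{\cdot S}u_j)(A_{\cdot S}u_j)^\top}{\hat\mu_j}.
\end{equation}
For $m=n$ this is ASE. Let $X$ be the $n\times r$ matrix obtained by applying \eqref{eq:est} to $P$ in dimension $r$. It is the latent position matrix that \citet{kumar} use as their target. Padding it with zero columns, as \citet{taing} do, we define
\[
L_X(m)=\min_{W\in\mathbb O(d)}\bigl\|\hat XW-[X\,|\,0]\bigr\|_F^2,\qquad L_P(m)=\|\hat P-P\|_F^2,
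\]
where $\mathbb O(d)$ is the orthogonal group. For $m<n$ we also compare the predicted and the fitted coordinates in each column:
\[
R_j=\frac{(n-m)^{-1}\sum_{i\notin S}\hat X_{ij}^2}{m^{-1}\sum_{i\in S}\hat X_{ij}^2}.
\]
The \emph{pruning rule} keeps column $j$ if and only if $R_j>1/2$. It costs $O(nd)$ operations.

\begin{remark}
\textbf{Statistical intuition.} Suppose that every edge has variance $p$ and that $u$ is an extreme noise eigenvector of $A_S$. Its eigenvalue has square about $4mp$, while $\|A_{S^c,S}u\|^2\approx(n-m)p$. Its term in $\hat P$ therefore has squared norm about
\[
\frac{\{4mp+(n-m)p\}^2}{4mp}=np\,\frac{(1+3\alpha)^2}{4\alpha}.
\]
This equals $4np$ at $\alpha=1$ and at $\alpha=1/9$. Its minimum is $3np$, attained at $\alpha=1/3$.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

The following three conditions are in force throughout the paper.

\begin{assumption}\label{a:flat}
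$c_1\rho\le P_{ij}\le c_2\rho$ for all $i,j$, with constants $0<c_1\le c_2<1$.
\end{assumption}
\begin{assumption}\label{a:sparse}
$m\to\infty$ and $m\rho/\log m\to\infty$.
\end{assumption}
\begin{assumption}\label{a:inc}
$\|U\|_{2\to\infty}\le C/\sqrt n$.
\end{assumption}

The next three are used only where stated.

\begin{assumption}[Bounded condition number]\label{a:cond}
$|\nu_1|/|\nu_r|\le C$.
\end{assumption}
\begin{assumption}[No rare vertex types]\label{a:types}
For every $\varepsilon>0$ there is $\beta(\varepsilon)>0$ such that, for large $n$, every vertex $i$ has at least $\beta(\varepsilon)n$ vertices $j$ with $\max_l|P_{il}-P_{jl}|\le\varepsilon\rho$.
\end{assumption}
\begin{assumption}[Delocalization]\label{a:deloc}
$\max_iw_i\le C/n$.
\end{assumption}

Assumptions~\ref{a:flat} and~\ref{a:cond} are those of \citet{kumar}, except that we take $c_2<1$. Together they imply Assumption~\ref{a:inc}, by their Lemma~1. Assumption~\ref{a:sparse} strengthens their condition $m\rho=\Omega(\log m)$, and it allows both $m=n$ and $\alpha\to0$. Some strengthening is needed for our description of the noise, because its extreme eigenvalues leave the edge when $m\rho$ is a small multiple of $\log m$ \citep{alt}.

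Assumption~\ref{a:types} excludes, for example, a few hubs that the subsample may miss. It holds almost surely when $P_{ij}/\rho$ is a fixed bilinear form of bounded i.i.d.\ latent positions, as one sees by cutting their support into finitely many small cells. By Lemma~\ref{lem:edge}, Assumption~\ref{a:deloc} holds for regular models, and whenever Assumption~\ref{a:types} holds with $\beta(\varepsilon)/\varepsilon^2\to\infty$ as $\varepsilon\to0$. The latter case includes blockmodels with blocks of linear size.

\subsection{A subsample can beat the full network}

\begin{proposition}\label{prop}
We have $1/4\le\kappa\le\bar\kappa$ and $\limsup\bar\kappa<1/2$. Equality $\kappa=1/4$ holds exactly when $\delta$ is constant. There are two-block models satisfying Assumptions~\ref{a:flat}--\ref{a:deloc} in which $\kappa$ is arbitrarily close to $1/2$.
\end{proposition}

The relative cost of a surplus dimension is given by
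\[
\psi(\alpha,\kappa)=\frac{\alpha+(1-\alpha)\kappa}{\sqrt\alpha}.
\]
For $\kappa<1/2$, we have $\psi<1$ exactly when $\{\kappa/(1-\kappa)\}^2<\alpha<1$. The minimum is $2\sqrt{\kappa(1-\kappa)}$, attained at $\alpha=\kappa/(1-\kappa)$. For $\kappa\ge1/2$, we would have $\psi\ge1$ on all of $(0,1]$.

\begin{theorem}\label{thm:univ}
Let Assumptions~\ref{a:cond} and~\ref{a:types} hold, and let $d>r$. Then $L_X(n)=(1+o_p(1))(d-r)\Lambda\sqrt{n\rho}$, and
\[
(1-o_p(1))\,\psi(\alpha,\tfrac14)\le\frac{L_X(m)}{L_X(n)}\le(1+o_p(1))\,\psi(\alpha,\bar\kappa).
\]
In particular, let $\kappa_0=\limsup\bar\kappa$. If $\alpha$ converges to a point of the nonempty interval $\bigl(\kappa_0^2/(1-\kappa_0)^2,\,1\bigr)$, then $\prob\{L_X(m)<L_X(n)\}\to1$. If $\limsup\alpha<1/9$, then this probability tends to $0$.
\end{theorem}

The shrinkage behind this result can be read from the output of the algorithm.

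\begin{theorem}\label{thm:prune}
Let Assumptions~\ref{a:cond} and~\ref{a:types} hold, and let $\limsup\alpha<1$. Then $R_j=1+o_p(1)$ for $j\le r$, and
\[
\tfrac14-o_p(1)\le R_j\le\bar\kappa+o_p(1)\qquad\text{for }r<j\le d.
\]
Hence the pruning rule keeps exactly the first $r$ columns with probability tending to one. If Assumption~\ref{a:deloc} also holds, then $R_j=\kappa+o_p(1)$ for $r<j\le d$. No constant threshold below $1/2$ is consistent for all these models.
\end{theorem}

\subsection{Exact error of \PS}

A dimension can be surplus even when $d=r$, because its eigenvalue may be too small to detect. The next two theorems allow this.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{a:deloc} hold. Suppose that for some fixed $r_0\le r$, with $P_>=\sum_{a>r_0}\nu_aU_aU_a^\top$,
\begin{equation}\label{eq:split}
\sqrt{\frac{\alpha}{n\rho}}\;|\nu_{r_0}|\to\infty,\qquad
\limsup\sqrt{\frac{\alpha}{n\rho}}\;\bigl\|\Gamma^{1/2}P_>\Gamma^{1/2}\bigr\|\le1.
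\end{equation}
Put $k=d-r_0$ and $\tau=\sum_{a\le r_0}U_a^\top DU_a$. Then $L_P(m)=(1+o_p(1))\mathcal R(\alpha)$, where
\begin{equation}\label{eq:risk}
\mathcal R(\alpha)=n\rho\Bigl\{\frac{2\tau}{\alpha}+k\Lambda^2\psi(\alpha,\kappa)^2\Bigr\}+\|P_>\|_F^2.
\end{equation}
If Assumption~\ref{a:cond} also holds, then \eqref{eq:split} holds with $r_0=r$, and for $k\ge1$
\[
L_X(m)=(1+o_p(1))\,k\Lambda\sqrt{n\rho}\;\psi(\alpha,\kappa).
\]
\end{theorem}

\begin{theorem}\label{thm:regular}
Suppose that the model is regular. Put $\sigma^2=n\rho\,\delta_{\max}$ and $x_a=\nu_a^2/\sigma^2$. Then, with no condition on the eigenvalues, $L_P(m)=(1+o_p(1))\mathcal R(\alpha)$, where
\begin{equation}\label{eq:riskreg}
\mathcal R(\alpha)=\sigma^2\sum_{a=1}^d\ell(\alpha,x_a),\qquad
\ell(\alpha,x)=\begin{cases}
x+\dfrac{(1+3\alpha)^2}{4\alpha},&\alpha x\le1,\\[8pt]
2q+\dfrac{2+q^2}{x},&\alpha x>1,
\end{cases}
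\qquad q=\frac{x+1}{\alpha x+1}.
\end{equation}
\end{theorem}

The following corollary compares \PS{} with ASE. For \eqref{eq:risk}, the comparison applies when \eqref{eq:split} holds with the same $r_0$ for the subsample and for the full network.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] Both \eqref{eq:risk} and \eqref{eq:riskreg} satisfy $\mathcal R(\alpha)\ge\frac34\mathcal R(1)$ for all $\alpha$, and $\mathcal R(\alpha)\ge\mathcal R(1)$ for $\alpha\le1/9$.
\item[(ii)] For \eqref{eq:risk} with $k\ge1$, let
\[
\alpha_*=\frac{1}{1-\kappa}\sqrt{\kappa^2+\frac{2\tau}{k\Lambda^2}}\;>\;\frac13 .
\]
Then $\mathcal R$ is minimized on $(0,1]$ at $\min(\alpha_*,1)$, and $\mathcal R(\alpha)<\mathcal R(1)$ exactly when $\alpha_*^2<\alpha<1$. This range is nonempty exactly when $k>2\tau/\{\Lambda^2(1-2\kappa)\}$.
\item[(iii)] If moreover $\delta$ is constant, then $\alpha_*=\frac13\sqrt{1+8r_0/k}$, and the range is nonempty exactly when $d>2r_0$. With $P_>=0$, the constants $3/4$, $1/9$ and $1/3$ are approached as $k/r_0$ grows.
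\end{enumerate}
\end{corollary}

\begin{remark}
\textbf{What is being beaten.} The comparison is with ASE in the same dimension $d$. In \eqref{eq:riskreg}, a dimension that is detectable in the subsample never benefits from subsampling, since $q\ge1$. The whole gain comes from shrinking the other dimensions. A full-data estimator that discards those dimensions can do better still.
\end{remark}

\section{Comparison with Reported Simulations}\label{sec:num}

\citet{kumar} simulate $P=\rho\,\Pi B\Pi^\top$. The rows of $\Pi$ are $\mathrm{Dirichlet}(\frac12,\dots,\frac12)$, and $B$ is $d\times d$ with off-diagonal entries $\frac12$ and diagonal entries in $(0,1)$. The degrees are nearly equal, and $\nu_1\approx\sigma^2\approx n\rho/2$. The Dirichlet covariance matrix has norm $2/\{d(d+2)\}$, so the other eigenvalues of $P$ are at most about $n\rho/\{d(d+2)\}$ in modulus. At the sizes simulated, this gives $x_a<1$ for all $a\ge2$ when $d=10$ or $d=20$. The embedding dimension is thus the true rank, but all dimensions except one are surplus.

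Setting $x_1=\infty$ and $x_2=\dots=x_d=0$ in \eqref{eq:riskreg} gives an approximation with no fitted parameter:
\begin{equation}\label{eq:pred}
\frac{\text{error of \PS}}{\text{error of ASE}}\approx
\Bigl\{\frac{8+(d-1)(1+3\alpha)^2}{4\alpha(4d-2)}\Bigr\}^{1/2}.
\end{equation}
Table~\ref{tab} compares \eqref{eq:pred} with all $54$ ratios in their Tables~1--3. We ran no new simulations. The $36$ ratios with $d\ge10$ are matched to within $0.01$. For $d=5$, where the neglected eigenvalues can exceed the detection threshold, the ratios are matched to within $0.04$.

\begin{table}[ht]
\centering\small
\begin{tabular}{rccccccc}
\toprule
&&\multicolumn{2}{c}{$d=5$}&\multicolumn{2}{c}{$d=10$}&\multicolumn{2}{c}{$d=20$}\\
\cmidrule(lr){3-4}\cmidrule(lr){5-6}\cmidrule(lr){7-8}
$n$&$\alpha$&Formula&Reported&Formula&Reported&Formula&Reported\\
\midrule
60000&0.099&1.435&1.42, 1.40&1.238&1.23, 1.24&1.136&1.14, 1.14\\
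&0.181&1.160&1.16, 1.15&1.034&1.03, 1.04&0.971&0.97, 0.97\\
&0.330&1.002&1.00, 1.00&0.933&0.93, 0.93&0.899&0.90, 0.90\\
\midrule
100000&0.095&1.459&1.44, 1.44&1.256&1.25, 1.25&1.151&1.15, 1.15\\
&0.176&1.170&1.16, 1.17&1.042&1.04, 1.04&0.977&0.98, 0.98\\
&0.324&1.005&1.01, 1.03&0.935&0.94, 0.94&0.900&0.90, 0.90\\
\midrule
150000&0.099&1.439&1.42, 1.42&1.241&1.24, 1.24&1.139&1.14, 1.14\\
&0.183&1.155&1.15, 1.15&1.031&1.03, 1.03&0.968&0.97, 0.97\\
&0.341&0.996&1.00, 1.00&0.930&0.93, 0.93&0.898&0.90, 0.90\\
\bottomrule
\end{tabular}
\caption{Formula \eqref{eq:pred} and the error ratios reported by \citet{kumar} at two sparsity levels.}
\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

With surplus dimensions, the subsample size acts as a regularization parameter as well as a computational budget. Its effect on those dimensions is governed by one constant of the variance profile, which always lies in $[1/4,1/2)$.

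Three questions remain open. First, for heterogeneous degrees we have not treated eigenvalues that are detectable but of the same order as the noise. Second, without Assumption~\ref{a:deloc} we have only the bounds of Theorems~\ref{thm:univ} and~\ref{thm:prune}. Eigenvectors from the two ends of the spectrum may then interact, and we do not expect \eqref{eq:risk} to hold unchanged. Third, in some simulations of \citet{kumar} the bootstrap test based on \PS{} has more power than the full-network test. Surplus dimensions enter the pooled estimate from which the bootstrap samples are drawn, so they may be involved there too, but our results do not address that.

\appendix
\section{Appendix}
\numberwithin{equation}{section}

We first state three known results and prove the lemmas. The proofs of the statements in Section~\ref{sec:theory} follow.

\begin{result}\label{res:free}
Let $Y$ be a symmetric $h\times h$ matrix such that $Y_0=Y-\E Y$ is a sum of independent centered symmetric matrices of norm at most $R$. Let $\varsigma^2=\|\E Y_0^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Y$. For every deterministic $\Xi\succ0$ and every $t\ge0$, with probability at least $1-2he^{-t}$,
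\[
\lambda_1(Y)\le\lambda_1\bigl(\E Y+\Xi^{-1}+\E[Y_0\Xi Y_0]\bigr)
+C\bigl\{(v\varsigma)^{1/2}(\log h)^{3/4}+vt^{1/2}+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\bigr\},
\]
where $C$ is universal. This is Theorem~2.14 of \citet{bvh} combined with the formula of \citet{lehner}, as given in equation~(1.6) of \citet{bcsvh}.
\end{result}

\begin{result}[\citealp{talagrand}]\label{res:tal}
A convex $1$-Lipschitz function of independent $[0,1]$-valued variables differs from its median by more than $t$ with probability at most $4e^{-t^2/4}$.
\end{result}

\begin{result}[\citealp{lei}, Theorem~5.2]\label{res:lr}
Let $A'$ be the adjacency matrix of a graph on $m$ vertices with independent edges of probability at most $s/m$, where $s\ge\log m$. Then $\|A'-\E A'\|\le C\sqrt s$ with probability at least $1-1/m$, where $C$ is universal.
\end{result}

\subsection{The variance profile}

By Assumption~\ref{a:flat}, $c/n\le V_{ij}\le C/n$. Put $\eta_i=1/(\Lambda\gamma_i)$.

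\begin{lemma}\label{lem:edge}
The maximizer in \eqref{eq:Lambda} is unique and positive, and
\begin{equation}\label{eq:edge}
\gamma^{-1}+V\gamma=\Lambda\one,\qquad Vw=w\gamma^{-2},\qquad
\sum_iw_i\eta_i=\tfrac12,\qquad\sum_iw_i\eta_i^2=\kappa .
\end{equation}
Moreover $4\delta_{\min}\le\Lambda^2\le4\delta_{\max}$, $\ 0<\eta_i\le2\bar\kappa$, and $c\,nw_i\le\gamma_i^2\le Cnw_i$. In particular $\gamma_i\ge1/\Lambda$ and $w_i\ge c/n$. Assumption~\ref{a:deloc} holds if the model is regular, or if Assumption~\ref{a:types} holds with $\beta(\varepsilon)/\varepsilon^2\to\infty$.
\end{lemma}

\begin{proof}
On the simplex, $c/n\le(Vw)_i\le C/n$. The square root has infinite slope at zero, so any maximizer $w$ is positive. The gradient of the objective at $w$ is $\gamma^{-1}+V\gamma$. It is a multiple of $\one$, and the multiple is $\Lambda$ because the objective is homogeneous of degree one. For any $w'$ in the simplex,
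\[
2\sum_i\sqrt{w_i'(Vw')_i}\le\sum_i\{w'_i/\gamma_i+\gamma_i(Vw')_i\}=\Lambda,
\]
with equality only if $w'=\Gamma^2Vw'$. The Perron--Frobenius theorem gives uniqueness. The other identities in \eqref{eq:edge}, and the comparison of $\gamma_i^2$ with $nw_i$, follow from the definition of $\gamma$.

By Jensen's inequality $\kappa\ge1/4$, so $\Lambda^2=w^\top\delta/\kappa\le4\delta_{\max}$. The uniform vector in \eqref{eq:Lambda} gives $\Lambda^2\ge4\delta_{\min}$. Let $\eta_i$ be the largest entry of $\eta$. Then $1-\eta_i=(V\gamma)_i/\Lambda\ge\delta_i/(\Lambda^2\eta_i)$. Hence $\eta_i(1-\eta_i)\ge\delta_{\min}/(4\delta_{\max})$, which gives $\eta_i\le2\bar\kappa$.

For the last claim we must bound $\gamma$ from above. Since $\gamma_i-2/\Lambda=\gamma_i(1-2\eta_i)$,
\[
\frac1n\sum_i(\gamma_i-2/\Lambda)^2\le C\sum_iw_i(\eta_i-\tfrac12)^2=C(\kappa-\tfrac14)\le C(\bar\kappa-\tfrac14).
\]
In a regular model this tends to zero. Then $V\gamma=2\delta/\Lambda+o(1)$ uniformly, so $1/\gamma_i=\Lambda/2+o(1)$.

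In the second case we use an argument from \citet{aek}. We have $n^{-1}\sum_j\gamma_j^2\le C$. If rows $i$ and $j$ of $P$ differ by at most $\varepsilon\rho$ entrywise, then \eqref{eq:edge} gives $|1/\gamma_i-1/\gamma_j|\le C\varepsilon$. Thus $1/\gamma_i\le\varepsilon$ would force $n^{-1}\sum_j\gamma_j^2\ge c\beta(\varepsilon)/\varepsilon^2$. This is impossible for a small fixed $\varepsilon$.
\end{proof}

Define vectors $\mom_0=\one$, $\mom_1=0$ and $\mom_{l+2}=\sum_{a+b=l}\mom_a(V\mom_b)$, so that $\mom_2=\delta$. Put $g(z)=\sum_{l\ge0}\mom_lz^{-l-1}$.

\begin{lemma}\label{lem:g}
For $z\ge\Lambda$ the series converges, $z^{-1}\one\le g(z)\le(\Lambda/z)\gamma$, and $g^{-1}+Vg=z\one$. Under Assumption~\ref{a:deloc}, $\min_i\{-g_i'(\Lambda+\varepsilon)\}\ge c\,\varepsilon^{-1/2}$ for $0<\varepsilon\le1$.
\end{lemma}

\begin{proof}
Start the iteration $\xi\mapsto\{\one+\xi(V\xi)\}/z$ at zero. The iterates are polynomials in $1/z$ whose coefficients increase to those of $g$. By \eqref{eq:edge} and induction, they are at most $(\Lambda/z)\gamma$. This proves the first sentence.

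Let $z=\Lambda+\varepsilon$, $e=\gamma-g(z)\ge0$ and $h=-g'(z)>0$. Subtracting the equations for $g$ and $\gamma$ gives $e/(g\gamma)-Ve=\varepsilon\one$. Differentiating the equation for $g$ gives $h/g^2-Vh=\one$. Take inner products with $w$ and use $Vw=w\gamma^{-2}$:
\[
\sum_i\frac{w_ie_i^2}{g_i\gamma_i^2}=\varepsilon,\qquad\sum_iw_ih_i\bigl(g_i^{-2}-\gamma_i^{-2}\bigr)=1.
\]
All entries of $g$ and $\gamma$ lie in $[c,C]$. Therefore $1\le C\max_ih_i\sum_iw_ie_i\le C\sqrt\varepsilon\max_ih_i$. Finally, $h=g^2(\one+Vh)$ shows that $\min_ih_i\ge c\max_ih_i$.
\end{proof}

\subsection{The noise in the subsample}

Put $H=(A_S-P_S)/\sqrt{m\rho}$, $\ G(z)=(zI-H)^{-1}$ and $Z=U_S/\sqrt\alpha$. The entries of $Z$ are $O(m^{-1/2})$. The diagonal of $H$ has norm $o(1)$, and we delete it in the proofs of the next two lemmas.

\begin{lemma}\label{lem:mom}
(a) For a bounded deterministic $\xi\in\R^n$, a fixed $\varepsilon>0$ and large $m$,
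\[
\prob\Bigl\{\max_{i\in S}\Bigl|\frac1\alpha\sum_{j\in S}V_{ij}\xi_j-(V\xi)_i\Bigr|>\varepsilon\Bigr\}\le2me^{-c\varepsilon^2m}.
\]
Also $Z^\top\diag(\xi_S)Z=U^\top\diag(\xi)U+o_p(1)$.

(b) For fixed $l\ge0$, we have $Z^\top H^lZ=U^\top\diag(\mom_l)U+o_p(1)$ and $m^{-1}\tr H^l=n^{-1}\one^\top\mom_l+o_p(1)$.
\end{lemma}

\begin{proof}
(a) Condition on $i\in S$, and apply Hoeffding's inequality for sampling without replacement to the bounded numbers $nV_{ij}\xi_j$. Then sum over $i$ with weights $\prob(i\in S)=\alpha$. The entries of $Z^\top\diag(\xi_S)Z$ are sample means of the bounded numbers $nU_{ia}U_{ib}\xi_i$.

(b) Condition on $S$ and expand either quantity over walks of length $l$. Each walk has a deterministic weight $O(1/m)$, and $\E|H_{ij}|^t\le Cm^{-1}(m\rho)^{1-t/2}$ for $t\ge2$. Only walks that use each of their edges at least twice contribute to the mean. Those with $v$ vertices and $e$ distinct edges contribute $O\{m^{v-e-1}(m\rho)^{e-l/2}\}$, where $v\le e+1$ and $e\le l/2$. Thus only trees with each edge used exactly twice survive. Splitting such a walk at its first return gives the recursion for $\mom_l$, with $\alpha^{-1}V_S$ in place of $V$, up to $O(1/m)$. By (a) and induction, the resulting vector is uniformly within $o_p(1)$ of $(\mom_l)_S$. Averaging over $S$ as in (a) identifies the mean.

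Two walks have nonzero covariance only if they share an edge and together use every edge at least twice. Their union is then connected, so the variance is $O(1/m)$.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $f,f'\in\R^n$ be bounded, let $\xi,\xi'\in\R^n$ be positive, and let $L=O(1)$, all deterministic. Suppose that
\[
f+1/\xi+V\xi'\le L\one,\qquad f'+1/\xi'+V\xi\le L\one .
\]
Then
\[
\lambda_1(Y)\le L+o_p(1),\qquad\text{where }Y=\begin{pmatrix}\diag(f_S)&H\\H&\diag(f'_S)\end{pmatrix}.
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Truncating $\xi$ and $\xi'$ at $1/\varepsilon$ increases $L$ by at most $\varepsilon$, so we may assume that they are bounded. Adding a constant to $f$, $f'$ and $L$, we may assume $f,f'\ge0$. Conjugation by $\diag(I,-I)$ changes the sign of $H$ only, so $\|Y\|=\lambda_1(Y)$. Put $s=m\rho$. By passing to subsequences, it suffices to treat two cases.

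Suppose $s\ge(\log m)^5$. Given $S$, apply Result~\ref{res:free} with $\Xi=\diag(\xi_S,\xi'_S)$ and $t=2\log m$. Here $\varsigma=O(1)$, $v=O(m^{-1/2})$ and $R\le s^{-1/2}$, so the error term is $o(1)$. The matrix in the main term is diagonal. By Lemma~\ref{lem:mom}(a), its entries are at most $L+\varepsilon$ outside an event of probability $4me^{-c\varepsilon^2m}$. They are $O(1)$ for every $S$.

Suppose $s<(\log m)^5$. We compare moments with those of a smaller matrix, an idea of \citet{bvh16}. Let $m'=\lceil s^2\rceil$, and let $S'$ be a uniformly random set of $m'$ vertices. Draw a graph on $S'$ with edge probabilities $(m/m')P_{ij}\le1/s$. Center its adjacency matrix, divide by $\sqrt s$, and form $Y'$ from it as above. The entry variances are at most $(n/m')V_{ij}$, and $s\ge(\log m')^5$. By the previous paragraph, the median of $\|Y'\|$ given $S'$ is always $O(1)$. It is at most $L+\varepsilon+o(1)$ outside an event of probability $4m'e^{-c\varepsilon^2m'}$.

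Choose an integer $p$ with $\log m\ll p\ll s$. The norm $\|Y'\|$ is a convex $O(s^{-1/2})$-Lipschitz function of the edges. By Result~\ref{res:tal}, its conditional $L^{2p}$ norm exceeds its median by $O(\sqrt{p/s})=o(1)$. Since $p\ll m'$, for large $m$
\begin{equation}\label{eq:small}
\E\|Y'\|^{2p}\le(L+2\varepsilon)^{2p}+4m'e^{-c\varepsilon^2m'}C^{2p}\le2(L+2\varepsilon)^{2p}.
\end{equation}

Now expand $\E\tr Y^{2p}$ and $\E\tr Y'^{2p}$ over closed walks in $[n]\times\{1,2\}$, with the expectation including the choice of vertices. For $q\le1/2$ and $t\ge2$, the $t$th central moment of a $\mathrm{Bernoulli}(q)$ variable lies in $[q(1-2q)^t,\,q]$. All terms are therefore nonnegative, and a walk that uses some edge only once contributes zero to both sums. Consider any other walk. Its projection to $[n]$ has $v\le2p$ vertices and $e\ge v-1$ distinct edges. Its term for $Y'$ is at least its term for $Y$ multiplied by
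\[
\Bigl(\frac{m'}m\Bigr)^{v}\Bigl(1-\frac{2p}{m'}\Bigr)^{2p}\cdot\Bigl(\frac m{m'}\Bigr)^{e}\Bigl(1-\frac2s\Bigr)^{2p}\ge\frac{m'}m(1-o(1))^{2p}.
\]
The first two factors compare the probabilities that the vertices are sampled, and the last two compare the edge moments. With \eqref{eq:small}, this gives $\E\tr Y^{2p}\le4m\{L+2\varepsilon+o(1)\}^{2p}$. Since $p\gg\log m$, Markov's inequality gives $\prob(\|Y\|>L+3\varepsilon)\to0$.
\end{proof}

\begin{lemma}\label{lem:spec}
Under Assumption~\ref{a:types} or Assumption~\ref{a:deloc}, $\lambda_j(\pm H)=\Lambda+o_p(1)$ for every fixed $j$. Under Assumption~\ref{a:deloc}, for fixed $\varepsilon>0$ and uniformly in real $|z|\ge\Lambda+\varepsilon$,
\[
Z^\top G(z)Z=U^\top\diag(g(z))U+o_p(1),\qquad Z^\top G(z)^2Z=U^\top\diag(-g'(z))U+o_p(1).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:norm} with $f=f'=0$ and $\xi=\xi'=\gamma$ gives $\|H\|\le\Lambda+o_p(1)$.

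Under Assumption~\ref{a:deloc}, Lemma~\ref{lem:g} gives $\mom_l\le C\Lambda^l\one$. The two displayed statements then follow from the Neumann series and Lemma~\ref{lem:mom}(b). In the same way, $m^{-1}\tr G(\Lambda+\varepsilon)^2\ge c\varepsilon^{-1/2}-o_p(1)$. On the event $\lambda_j(H)\le\Lambda-t$, this trace is at most $t^{-2}+o_p(1)$. Taking $\varepsilon$ small shows that the event has vanishing probability. Since $\mom_l=0$ for odd $l$, the same holds for $-H$. This argument for the eigenvalues uses neither the rank of $P$ nor Assumption~\ref{a:inc}.

Under Assumption~\ref{a:types}, use the distance $\max_l|P_{il}-P_{jl}|/\rho$ on vertices. Choose a maximal set of vertices at mutual distance greater than $2\varepsilon$, and assign each vertex to a nearest one. The resulting blocks have size at least $\beta(\varepsilon)n$ and diameter at most $4\varepsilon$. Let $P'$ be the minimum of $P$ on each pair of blocks, so that $0\le P_{ij}-P'_{ij}\le8\varepsilon\rho$. By Lemma~\ref{lem:edge}, $P'$ satisfies Assumption~\ref{a:deloc}. By \eqref{eq:Lambda}, its edge is $\Lambda+O(\varepsilon)$. Couple $A=A'+A''$, where $A'$ has edge probabilities $P'$ and $A''$ has edge probabilities $P-P'$. By Result~\ref{res:lr}, the noise matrices of $A$ and $A'$ satisfy $\|H-H'\|\le C\sqrt\varepsilon$ with probability tending to one. Apply the first case to $H'$, use Weyl's inequality, and let $\varepsilon\to0$.
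\end{proof}

The next lemma is the central step. It extracts eigenvector information from the response of the top eigenvalue to a small perturbation, a device that \citet{bcsvh} use for outliers.

\begin{lemma}\label{lem:profile}
Let $x\in\R^S$ be a unit vector, which may depend on $H$.
\begin{enumerate}
\item[(a)] If $|x^\top Hx|\ge\Lambda-o_p(1)$, then $\Lambda^2/4-o_p(1)\le x^\top D_Sx\le\bar\kappa\Lambda^2+o_p(1)$.
\item[(b)] Under Assumption~\ref{a:deloc}, if $\|Hx\|\ge\Lambda-o_p(1)$, then $x^\top D_Sx=\kappa\Lambda^2+o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a small $t$ and let $b\in[0,1/2]$. Take $f=f'=t\delta$ and $\xi=\xi'=(1+b\Lambda t)\gamma-t\one$. Since $V\one=\delta$ and $1/\gamma_i\le\Lambda$, equation \eqref{eq:edge} gives, uniformly in $i$,
\[
t\delta_i+1/\xi_i+(V\xi)_i=\Lambda+t\Lambda^2\{b(1-2\eta_i)+\eta_i^2\}+O(t^2).
\]
For $b=\bar\kappa$, the expression in braces is $\bar\kappa-\eta_i(2\bar\kappa-\eta_i)\le\bar\kappa$. Let $t>0$, apply Lemma~\ref{lem:norm}, and test $Y$ on $(x,\pm x)/\sqrt2$. This gives
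\[
|x^\top Hx|+t\,x^\top D_Sx\le\Lambda+t\bar\kappa\Lambda^2+Ct^2+o_p(1).
\]
Dividing by $t$ and letting $t\to0$ gives the upper bound. For $b=1/2$, the expression in braces is $1/4+(\eta_i-1/2)^2\ge1/4$. The same argument with $t<0$ gives the lower bound.

(b) By \eqref{eq:edge}, the matrix $Q_{ij}=\gamma_i^2V_{ij}w_j/w_i$ is stochastic, and it is reversible for the probability vector $\pi\propto w^2\gamma^{-2}$. Its entries are at least $c/n$. Hence $Q^l-\one\pi^\top$ has $\ell^\infty$ operator norm at most $2(1-c)^l$. It follows that $I+Q$ has a bounded inverse on $\ell^\infty$, and that $I-Q$ has a bounded inverse on the vectors orthogonal to $\pi$. Now
\[
(\Gamma^{-2}\mp V)(w\chi)=w\gamma^{-2}\,\{(I\mp Q)\chi\}\quad\text{for all }\chi\in\R^n,\qquad w^\top(\delta-\kappa\Lambda^2\one)=0.
\]
There are therefore bounded vectors $\zeta,\zeta'$ with
\[
(\Gamma^{-2}-V)(\zeta+\zeta')=\delta-\kappa\Lambda^2\one,\qquad(\Gamma^{-2}+V)(\zeta-\zeta')=\delta .
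\]
Take $f=t\delta$, $f'=0$, $\xi=\gamma+t\zeta$ and $\xi'=\gamma+t\zeta'$. By the sum and the difference of these two equations, both vectors in the hypothesis of Lemma~\ref{lem:norm} have entries $\Lambda+t\kappa\Lambda^2/2+O(t^2)$. Testing $Y$ on $(x,Hx/\|Hx\|)/\sqrt2$ gives
\[
\|Hx\|+\tfrac t2\,x^\top D_Sx\le\Lambda+\tfrac t2\kappa\Lambda^2+Ct^2+o_p(1).
\]
Use both signs of $t$ and let $t\to0$.
\end{proof}

\subsection{Decomposition of the error}

In this subsection Assumption~\ref{a:types} or Assumption~\ref{a:deloc} holds. Put $\theta_a=\nu_a\sqrt{\alpha/(n\rho)}$, $\ T=\diag(\theta_1,\dots,\theta_r)$ and $N=(A-P)_{\cdot S}/\sqrt{n\rho}$. Then
\[
B:=\frac{A_S}{\sqrt{m\rho}}=H+ZTZ^\top,\qquad M:=\frac{A_{\cdot S}}{\sqrt{n\rho}}=N+UTZ^\top .
\]
Let $\mu_j=\hat\mu_j/\sqrt{m\rho}$, $\ b_j=TZ^\top u_j$ and $y_j=Mu_j$. The eigenvalue equation and \eqref{eq:est} give
\begin{gather}
Zb_j=\mu_ju_j-Hu_j,\qquad y_j=Nu_j+Ub_j,\label{eq:eig}\\
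\frac{\alpha L_P(m)}{n\rho}=\Bigl\|\sum_{j\le d}\frac{y_jy_j^\top}{\mu_j}-UTU^\top\Bigr\|_F^2.\label{eq:scaled}
\end{gather}
Convergence in probability can be checked along subsequences. We may therefore assume that $\alpha$ converges and that each $\theta_a$ converges in $[-\infty,\infty]$. Let $r_0$ be the number of infinite limits. Then $r_0\ge1$, since $|\theta_1|\ge c_1\sqrt{m\rho}$. Under Assumption~\ref{a:cond}, $r_0=r$. The subscripts $\le$ and $>$ select the indices $a\le r_0$ and $a>r_0$. Put $B_>=H+Z_>T_>Z_>^\top$.

By Lemma~\ref{lem:mom}, $Z^\top Z=I+o_p(1)$ and $Z^\top HZ=o_p(1)$. Weyl's inequalities and Lemma~\ref{lem:spec} show that $|\mu_j|\to\infty$ in probability for $j\le r_0$, and that
\begin{equation}\label{eq:interlace}
\Lambda-o_p(1)\le\lambda_{j+r}(H)\le|\mu_j|\le\|B_>\|=O_p(1)\qquad(r_0<j\le d).
\end{equation}
For $j\le r_0$, the vector $u_j-B_>u_j/\mu_j$ lies in the column space of $Z_\le$. So the projection $\Pi$ onto the span of $u_1,\dots,u_{r_0}$ satisfies $\Pi=Z_\le Z_\le^\top+o_p(1)$. For $r_0<j\le d$ it follows that $Z_\le^\top u_j=o_p(1)$, and \eqref{eq:eig} gives $b_j=O_p(1)$.

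\begin{lemma}\label{lem:pred}
Let $\mathcal L$ be the span of $u_1,\dots,u_d$ and the columns of $Z$. Uniformly over unit vectors $x,x'\in\mathcal L$,
\[
\langle Nx,Nx'\rangle=\alpha\langle Hx,Hx'\rangle+(1-\alpha)x^\top D_Sx'+o_p(1),\qquad U^\top Nx=\alpha Z^\top Hx+o_p(1).
\]
\end{lemma}

\begin{proof}
It suffices to treat an orthonormal basis of $\mathcal L$ determined by $(S,A_S)$. The rows of $N$ in $S$ form $\sqrt\alpha H$, which gives the terms with the factor $\alpha$. Given $(S,A_S)$, the other rows $N_i$ have independent centered entries. The sum $\sum_{i\notin S}(N_ix)(N_ix')$ has conditional mean $\sum_{j\in S}x_jx_j'\sum_{i\notin S}V_{ij}$. By Lemma~\ref{lem:mom}(a), this is $(1-\alpha)x^\top D_Sx'+o_p(1)$. The conditional variance is $O(1/(n\rho))$, because $\E(N_ix)^4\le C/(n^2\rho)$. Finally, $\sum_{i\notin S}U_{ia}N_ix$ is centered and has variance $O(1/n)$.
\end{proof}

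\begin{lemma}\label{lem:split}
Suppose that $(b_j)_\le=o_p(1)$ for $r_0<j\le d$. With $\tau=\tr(U_\le^\top DU_\le)$,
\[
\frac{\alpha L_P(m)}{n\rho}=2\tau+\|\Delta\|_F^2+o_p(1),\qquad
\Delta=\sum_{r_0<j\le d}\frac{y_jy_j^\top}{\mu_j}-U_>T_>U_>^\top .
\]
\end{lemma}

\begin{proof}
Let $K=\sum_{j\le r_0}u_ju_j^\top/\mu_j$, so that $\|K\|=o_p(1)$ and $KB=\Pi$. Let $J=Z_\le(Z_\le^\top Z_\le)^{-1}=Z_\le+o_p(1)$. Since $Z_\le T_\le=(B-B_>)J$, we have the exact identities
\begin{align*}
KZ_\le T_\le&=(\Pi-KB_>)J,\\
T_\le Z_\le^\top KZ_\le T_\le-T_\le&=J^\top\{-B(I-\Pi)-\Pi B_>-B_>\Pi+B_>KB_>+B_>\}J.
\end{align*}
The first is $Z_\le+o_p(1)$. In the second, $\|B(I-\Pi)\|=O_p(1)$ and $(I-\Pi)J=o_p(1)$. It therefore equals $-Z_\le^\top B_>Z_\le+o_p(1)=o_p(1)$.

Write $M=(N+U_>T_>Z_>^\top)+U_\le T_\le Z_\le^\top$. By Lemma~\ref{lem:pred}, the first summand is $O_p(1)$ on $\mathcal L$, and it maps $Z_\le$ to $NZ_\le+o_p(1)$. Expanding the product gives
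\[
MKM^\top-U_\le T_\le U_\le^\top=NZ_\le U_\le^\top+U_\le Z_\le^\top N^\top+o_p(1).
\]
All ranks are bounded, so this holds in Frobenius norm. By Lemmas~\ref{lem:mom} and~\ref{lem:pred}, $U^\top NZ=o_p(1)$ and $\|NZ_\le\|_F^2=\alpha\tau+(1-\alpha)\tau+o_p(1)$. The displayed matrix thus has squared norm $2\tau+o_p(1)$.

For $j>r_0$, \eqref{eq:eig} and the hypothesis give $Z_\le^\top Hu_j=o_p(1)$, and hence $U_\le^\top y_j=o_p(1)$. So $\Delta U_\le=o_p(1)$, and the cross term in \eqref{eq:scaled} is $o_p(1)$.
\end{proof}

Call $j\in\{r_0+1,\dots,d\}$ an \emph{edge index} if $|\mu_j|=\Lambda+o_p(1)$. Under Assumption~\ref{a:cond} we have $B_>=H$, so by \eqref{eq:interlace} every such $j$ is an edge index.

\begin{lemma}\label{lem:surplus}
Let Assumption~\ref{a:cond} or Assumption~\ref{a:deloc} hold, and let $j,l$ be edge indices. Then $b_j$, $Z^\top u_j$, $Hu_j-\mu_ju_j$ and $U^\top y_j$ are $o_p(1)$, and
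\begin{equation}\label{eq:gram}
\langle y_j,y_l\rangle=\alpha\Lambda^21_{\{j=l\}}+(1-\alpha)u_j^\top D_Su_l+o_p(1).
\end{equation}
Under Assumption~\ref{a:deloc}, $u_j^\top D_Su_l=\kappa\Lambda^21_{\{j=l\}}+o_p(1)$.
\end{lemma}

\begin{proof}
Under Assumption~\ref{a:cond}, we already know that $Z^\top u_j=o_p(1)$. Then $u_j^\top Hu_j=\mu_j-b_j^\top Z^\top u_j=\mu_j+o_p(1)$. Hence $\|Hu_j-\mu_ju_j\|^2\le\|H\|^2-\mu_j^2+o_p(1)=o_p(1)$, and \eqref{eq:eig} gives $b_j=o_p(1)$.

Under Assumption~\ref{a:deloc}, we argue on the event $\mu_j>0$, the other being symmetric. Fix $\varepsilon\in(0,1]$ and let $G=G(\Lambda+\varepsilon)$, so that $\|G\|\le1/\varepsilon+o_p(1)$. By \eqref{eq:eig},
\[
GZb_j=u_j-(\Lambda+\varepsilon-\mu_j)Gu_j .
\]
The right side has norm at most $2+o_p(1)$. By Lemmas~\ref{lem:g} and~\ref{lem:spec}, the left side has squared norm at least $c\varepsilon^{-1/2}\|b_j\|^2-o_p(1)$. As $\varepsilon$ is arbitrary, $b_j=o_p(1)$, and so $Hu_j-\mu_ju_j=o_p(1)$. The same identity now gives $u_j=\varepsilon Gu_j+o_p(1)$. Therefore
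\[
\|Z^\top u_j\|^2\le\varepsilon^2\|Z^\top G^2Z\|+o_p(1)\le\varepsilon\|Z^\top GZ\|+o_p(1)\le C\varepsilon+o_p(1),
\]
so $Z^\top u_j=o_p(1)$.

In both cases, Lemma~\ref{lem:pred} now gives $U^\top y_j=o_p(1)$ and \eqref{eq:gram}. For the last claim, apply Lemma~\ref{lem:profile}(b) to $u_j$, to $u_l$ and, if $j\ne l$, to $(u_j+u_l)/\sqrt2$. Each of these vectors $x$ has $\|Hx\|=\Lambda+o_p(1)$, whatever the signs of $\mu_j$ and $\mu_l$.
\end{proof}

\begin{lemma}\label{lem:latent}
Under Assumption~\ref{a:cond}, $\ \sqrt{\alpha/(n\rho)}\,L_X(m)=\Lambda^{-1}\sum_{r<j\le d}\|y_j\|^2+o_p(1)$.
\end{lemma}

\begin{proof}
Let $\phi(t)=\sgn(t)|t|^{-1/2}$. After division by $(n\rho/\alpha)^{1/4}$, the columns of $\hat X$ are $\phi(\mu_j)y_j$, and $X$ becomes $UTZ^\top\phi(B_0)\tilde U$. Here $B_0=ZTZ^\top$, the matrix $\tilde U$ holds its $r$ leading eigenvectors, and $\phi(0)=0$.

The columns of $[X\,|\,0]W^\top$ lie in the column space of $U$. The scaled loss is therefore at least $\sum_{j>r}\|(I-UU^\top)y_j\|^2/|\mu_j|$. Lemma~\ref{lem:surplus} gives the lower bound.

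For the upper bound, it suffices to match the first $r$ columns to the target within $o_p(1)$. These columns form $M\phi(B\Pi)\hat U$, where $\hat U=[u_1|\cdots|u_r]$. Put $\theta=|\theta_r|\to\infty$, so that $\|T\|=O(\theta)$. Each column of $\hat U$ is within $O_p(1/\theta)$ of the column space of $Z$. So $\|\hat UW_0-\tilde U\|_F=O_p(1/\theta)$ for some $W_0\in\mathbb O(r)$.

With probability tending to one, the nonzero eigenvalues of $B\Pi$ and $B_0$ exceed $\theta/2$ in modulus. We may thus replace $\phi$ on $[-\theta/2,\theta/2]$ by its linear interpolation. It is then bounded by $C\theta^{-1/2}$ and has Lipschitz constant $C\theta^{-3/2}$. A Lipschitz function of symmetric matrices has the same Lipschitz constant in Frobenius norm, and $\|B\Pi-B_0\|_F=O_p(1)$. The difference between $M\phi(B\Pi)\hat UW_0$ and the target is
\[
N\phi(B\Pi)\hat UW_0+UTZ^\top\{\phi(B\Pi)-\phi(B_0)\}\hat UW_0+UTZ^\top\phi(B_0)(\hat UW_0-\tilde U).
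\]
Each of the three terms is $O_p(\theta^{-1/2})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

By Lemma~\ref{lem:edge}, under the weights $w$ the variable $\eta$ has mean $1/2$, second moment $\kappa$, and values in $(0,2\bar\kappa]$. Hence $1/4\le\kappa\le\bar\kappa$. Since $\delta_{\min}/\delta_{\max}\ge c$, we have $\limsup\bar\kappa<1/2$. If $\kappa=1/4$, then $\gamma$ is constant, and by \eqref{eq:edge} so is $\delta$. Conversely, a constant $\delta$ gives $\bar\kappa=1/4$.

For sharpness, take two blocks with fixed proportions $t$ and $1-t$. Let the edge probabilities be $\varepsilon\rho/2$ within blocks and $\rho/2$ between them, where $\varepsilon\in(0,1)$ is fixed and $\rho\to0$ slowly enough for Assumption~\ref{a:sparse}. The other five assumptions then hold. By uniqueness, $w$ is constant on each block. Let $a$ be its mass on the first. As $n\to\infty$ and then $\varepsilon\to0$, the objective in \eqref{eq:Lambda} converges uniformly in $a$ to $\sqrt{2a(1-a)}\,(\sqrt t+\sqrt{1-t})$. Thus $a\to1/2$, $\ w^\top\delta\to1/4$, and
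\[
\kappa\to\frac{1}{2(\sqrt t+\sqrt{1-t})^2}.
\]
This tends to $1/2$ as $t\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:univ}}

Every $j\in\{r+1,\dots,d\}$ is an edge index. Put $\kappa_j=u_j^\top D_Su_j/\Lambda^2$. Lemmas~\ref{lem:surplus} and~\ref{lem:profile}(a) give
\begin{equation}\label{eq:kj}
\|y_j\|^2=\Lambda^2\{\alpha+(1-\alpha)\kappa_j\}+o_p(1),\qquad \tfrac14-o_p(1)\le\kappa_j\le\bar\kappa+o_p(1).
\end{equation}
By Lemma~\ref{lem:latent},
\begin{equation}\label{eq:LX}
L_X(m)=(1+o_p(1))\,\Lambda\sqrt{n\rho}\sum_{r<j\le d}\psi(\alpha,\kappa_j).
\end{equation}
Assumption~\ref{a:sparse} for $m$ implies it for $n$, and $\psi(1,\cdot)=1$. This gives the formula for $L_X(n)$. The bounds on the ratio follow because $\psi$ is nondecreasing in its second argument. The last two statements follow because $\psi(\alpha,\kappa_0)<1$ on the stated interval, while $\psi(\alpha,1/4)$ is decreasing on $(0,1/9]$ and equals $1$ at $1/9$. \qed

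\subsection{Proof of Theorem~\ref{thm:prune}}

The restriction of $y_j$ to $S$ is $\sqrt\alpha\,\mu_ju_j$. Hence
\[
R_j=\frac{\|y_j\|^2/\mu_j^2-\alpha}{1-\alpha}.
\]
For $j\le r$, \eqref{eq:eig} gives $Zb_j/\mu_j=u_j+o_p(1)$ and $y_j/\mu_j=Ub_j/\mu_j+o_p(1)$. So $\|y_j\|/|\mu_j|=1+o_p(1)$ and $R_j=1+o_p(1)$. For $j>r$, \eqref{eq:kj} gives $R_j=\kappa_j+o_p(1)$ and the stated bounds. Under Assumption~\ref{a:deloc}, Lemma~\ref{lem:surplus} gives $\kappa_j=\kappa+o_p(1)$. Both claims about the threshold now follow from Proposition~\ref{prop}. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Since $\gamma_i\ge1/\Lambda$, condition \eqref{eq:split} implies $\|T_>\|=O(1)$. The two meanings of $r_0$ therefore agree. Fix $\varepsilon>0$ and let $z=\Lambda+\varepsilon$. By Lemmas~\ref{lem:spec} and~\ref{lem:g},
\begin{align*}
\|G(z)^{1/2}Z_>T_>Z_>^\top G(z)^{1/2}\|
&=\|\diag(g(z))^{1/2}U_>T_>U_>^\top\diag(g(z))^{1/2}\|+o_p(1)\\
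&\le\frac\Lambda z\|\Gamma^{1/2}U_>T_>U_>^\top\Gamma^{1/2}\|+o_p(1)\le\frac\Lambda z+o_p(1).
\end{align*}
The equality holds because $\|FT_>F^\top\|$ is a continuous function of $F^\top F$ and $T_>$. Hence $zI-B_>\succ0$ with probability tending to one. The same argument applies to $-B_>$, so $\|B_>\|\le\Lambda+o_p(1)$. By \eqref{eq:interlace}, all $k$ indices above $r_0$ are edge indices.

By Lemma~\ref{lem:surplus}, the corresponding vectors $y_j$ are asymptotically orthogonal to each other and to $U$. Their squared norms are $\Lambda^2\{\alpha+(1-\alpha)\kappa\}+o_p(1)$. Lemma~\ref{lem:split} gives
\[
\frac{\alpha L_P(m)}{n\rho}=2\tau+k\Lambda^2\{\alpha+(1-\alpha)\kappa\}^2+\|T_>\|_F^2+o_p(1).
\]
Since $\tau\ge c$, this proves \eqref{eq:risk}. Under Assumption~\ref{a:cond}, Lemmas~\ref{lem:surplus} and~\ref{lem:latent} give \eqref{eq:LX} with $\kappa_j=\kappa+o_p(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:regular}}

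Assumption~\ref{a:deloc} holds by Lemma~\ref{lem:edge}. Divide $B$, $H$, $M$, $N$ and $T$ by $\sqrt{\delta_{\max}}$. In these units $\Lambda=2+o(1)$, $\ D=I+o(1)$ and $\theta_a^2=\alpha x_a$, and the left side of \eqref{eq:scaled} becomes $\alpha L_P(m)/\sigma^2$. The entries of $\mom_{2l}$ converge uniformly to the Catalan numbers. Lemma~\ref{lem:spec} therefore gives, for $|z|\ge2+\varepsilon$,
\[
Z^\top G(z)Z=g_0(z)I+o_p(1),\qquad Z^\top G(z)^2Z=-g_0'(z)I+o_p(1),
\]
where $g_0(\theta+1/\theta)=1/\theta$ and $-g_0'(\theta+1/\theta)=1/(\theta^2-1)$ for $|\theta|>1$.

We locate the outliers as in \citet{bgn}. Fix $z>2$. By Sylvester's law of inertia, the number of eigenvalues of $B$ above $z$ equals the number of eigenvalues of $\{Z^\top G(z)Z\}^{1/2}\,T\,\{Z^\top G(z)Z\}^{1/2}$ above $1$. By Ostrowski's theorem, the latter matrix has eigenvalues $\theta_a\{g_0(z)+o_p(1)\}$. The same reasoning applies below $-2$. Thus each $a>r_0$ whose limit $\theta$ has $|\theta|>1$ produces one eigenvalue $\theta+1/\theta+o_p(1)$. All these outliers are retained, since $d\ge r$. We relabel them so that each index has a deterministic $\theta$. The remaining indices above $r_0$ are edge indices.

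Let $j$ be such an outlier, and put $t=\theta^2$. By \eqref{eq:eig}, $u_j=G(\mu_j)Zb_j$, so $Z^\top u_j=b_j/\theta+o_p(1)$. Compare this with $b_j=TZ^\top u_j$. It shows that coordinate $a$ of $b_j$ is $o_p(1)$ unless $\theta_a\to\theta$, including when $|\theta_a|\to\infty$. So Lemma~\ref{lem:split} applies, and vectors $b_j$ with different limits $\theta$ are asymptotically orthogonal. For outliers $j,l$ with the same limit, orthonormality of $u_j$ and $u_l$ gives $b_j^\top b_l=(t-1)1_{\{j=l\}}+o_p(1)$.

Substitute $Hu_j=\mu_ju_j-Zb_j$ into Lemma~\ref{lem:pred}. Up to $o_p(1)$,
\begin{gather*}
\|Hu_j\|^2=1+\frac3t,\qquad\|Nu_j\|^2=1+\frac{3\alpha}t,\qquad U^\top Nu_j=\frac\alpha t\,b_j,\\
U^\top y_j=\Bigl(1+\frac\alpha t\Bigr)b_j,\qquad\|y_j\|^2=t+2\alpha+\frac\alpha t.
\end{gather*}
The same substitution, with Lemma~\ref{lem:surplus} for edge indices, gives $\langle y_j,y_l\rangle=o_p(1)$ for all distinct $j,l>r_0$. Hence
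\[
\|\Delta\|_F^2=\sum_{r_0<j\le d}\Bigl\{\frac{\|y_j\|^4}{\mu_j^2}-\frac{2\,y_j^\top U_>T_>U_>^\top y_j}{\mu_j}\Bigr\}+\sum_{a>r_0}\theta_a^2+o_p(1).
\]
An outlier, together with its term $\theta_a^2$, contributes in the limit
\[
\frac{t(t+2\alpha+\alpha/t)^2}{(t+1)^2}-\frac{2t(t-1)(1+\alpha/t)^2}{t+1}+t
=\frac{2(t+\alpha)}{t+1}+\frac{2\alpha^2}{t}+\frac{(t+\alpha)^2}{t(t+1)^2}.
\]
The right side is $\alpha\,\ell(\alpha,t/\alpha)$. Pair the edge indices with the remaining $a\le d$, for which $t=\lim\alpha x_a\le1$. Each pair contributes $(1+3\alpha)^2/4+t$, which is again $\alpha\,\ell(\alpha,t/\alpha)$.

The function $\alpha\,\ell(\alpha,t/\alpha)$ extends continuously to $(\alpha,t)\in[0,1]\times[0,\infty]$, with value $2$ at $t=\infty$. This accounts for the term $2\tau=2r_0+o(1)$ in Lemma~\ref{lem:split}. We conclude that
\[
\frac{\alpha L_P(m)}{\sigma^2}=\sum_{a\le d}\alpha\,\ell(\alpha,x_a)+o_p(1).
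\]
The sum is at least $2-o(1)$, which completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

(i) We have $\psi(\alpha,\kappa)^2\ge\psi(\alpha,1/4)^2=(1+3\alpha)^2/(16\alpha)$. This is at least $3/4$, and it is at least $1$ for $\alpha\le1/9$. Both claims for \eqref{eq:risk} follow term by term. For \eqref{eq:riskreg}, if $\alpha x>1$, then $q\ge1$ gives $\ell(\alpha,x)\ge\ell(1,x)$. If $\alpha x\le1$, then $\ell(\alpha,x)=x+4\psi(\alpha,1/4)^2$, while $\ell(1,x)\le x+4$ for all $x$.

(ii) Expanding \eqref{eq:risk} gives
\[
\mathcal R(\alpha)-\mathcal R(1)=n\rho\,k\Lambda^2(1-\kappa)^2\,\frac{(1-\alpha)(\alpha_*^2-\alpha)}{\alpha}.
\]
The claims follow from this identity and $1/4\le\kappa<1/2$.

(iii) For constant $\delta$ we have $\kappa=1/4$ and $\tau=r_0\Lambda^2/4$, which gives $\alpha_*$. If $P_>=0$, then $\mathcal R(1/3)/\mathcal R(1)=(6r_0+3k)/(2r_0+4k)$. This tends to $3/4$, and $\alpha_*$ tends to $1/3$, as $k/r_0\to\infty$. \qed

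\end{document}
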